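# When are chains optimal under worst-case disruptions? A sharp threshold for large systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chains are the standard sparse flexibility designs, but in general they are not the best use of a given number of arcs. We ask how much disruption it takes to make them so. We consider $n$ identical plants and $n$ products with i.i.d. continuous demands, whose support is an interval around the plant capacity. Performance is expected sales when the worst disruptions occur after demand is realized. Let $p$ be the probability that a demand exceeds the capacity of a plant. For fixed $Q\ge3$ and $n\to\infty$, we prove that under arc disruptions $Q$-long and $Q$-short chains are asymptotically optimal among all designs with at most $Qn$ arcs if and only if the disrupted fraction of arcs is at least $p-p^Q$. From this threshold on, every $Q$-regular design is asymptotically optimal, also for $Q=2$. We find the exact threshold when plants are disrupted as well. Finally, under a smoothness condition and for small plant disruption rates, we determine the optimal performance just below the threshold to second order. It is attained by regular designs in which no two plants share two products.

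**KEYWORDS** Process flexibility design; disruptions; chaining; network interdiction; threshold

## 1. Introduction

An arc of a flexibility design serves two purposes. It lets a plant lend spare capacity to a product in high demand, and it stands in for other arcs that fail. The first purpose rewards careful placement of arcs, while the second may only require spreading them evenly. Hence, the best design may depend on how much disruption the firm must withstand.

Mehmanchi *et al.* (2020) showed that, when both demand and disruptions are worst-case, $(Q-1)^2$ arc disruptions remove all difference between $Q$-long and $Q$-short chains. They also introduced the *expected performance under worst-case supply disruptions*, in which demand is random and the disruptions are the worst ones for the realized demand. Their simulations with ten plants suggested similar behavior for this measure, and they left its analysis open.

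A tie between long and short chains does not tell us whether both are good or both are poor. We therefore ask a different question: *at what level of disruption does a chain become as good as every design with the same number of arcs?* For large balanced systems, we answer it exactly for every $Q\ge3$.

### 1.1. Results and contributions

Our results concern the measure just described, with $n$ unit-capacity plants, $n$ products, and demands satisfying Assumption 1 below. Let $p$ be the probability that a demand exceeds one. Suppose that $\theta Qn$ arcs and $\beta n$ plants are disrupted, where $\theta+\beta<1$, and define

$$
\theta^\star=\begin{cases}p-p^Q,&\beta\le p^Q,\\ \beta^{1/Q}-\beta,&\beta>p^Q.\end{cases}\tag{1}
$$

In Section 3, we derive bounds on the performance of arbitrary designs. In Section 4, we show that for $Q\ge2$ and $\theta\ge\theta^\star$ every $Q$-regular design is within $o(n)$ of the best design with at most $Qn$ arcs. The competitors may be irregular or disconnected. If $\theta^\star<\theta<p-\beta$, the gap is at most $1+o(1)$, the capacity of a single plant. For $\theta^\star\le\theta<p-\beta$ we also characterize all asymptotically optimal designs.

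In Section 5, we prove that the threshold is exact. If $\theta<\theta^\star$ and $Q\ge3$, some $Q$-regular design beats all $Q$-chains by an amount of order $n$. Moreover, for $Q\ge2$, short chains with bounded components asymptotically match the long chain if and only if $\theta\ge\theta^\star$. Thus, under random demand, the role of $(Q-1)^2$ is played by $\theta^\star Qn$.

In Section 6, we take $\theta=\theta^\star-s$ with $s$ small. We assume that $\beta<p^Q$ and that demand has density $f>0$ at one. The gain per product that a regular design obtains from pooling is then $s^2/(2fV)$ to leading order, for an explicit index $V$ of the design. We also find the best coefficient over all designs with at most $Qn$ arcs.

### 1.2. Literature review

Chaining was proposed by Jordan and Graves (1995). Without disruptions and under exchangeable demand, the 2-long chain is optimal among 2-regular designs (Simchi-Levi and Wei, 2012). It is also optimal among connected designs with $2n$ arcs, but not among all such designs (Désir *et al.*, 2016). Wang and Zhang (2015) bounded the performance of higher chains, and Chen *et al.* (2015) showed that probabilistic expanders reach a small loss with the optimal order of arcs. Recently, Li *et al.* (2026) proved that random regular graphs attain the smallest possible degree to leading order as the loss tends to zero. Our results keep the degree fixed and include disruptions.

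For random disruptions, Chen, Chou and Sun bound the performance of the long chain relative to full flexibility. Shen *et al.* (2019) construct sparse designs with performance guarantees under disruptions. The closest work is Mehmanchi *et al.* (2020), which builds on Simchi-Levi and Wei (2015). Its optimality theorems concern worst-case demand, $Q=2$, and competitors that are connected or have all product degrees equal to two.

Several of our tools come from earlier work. Pricing the disruption budget is standard in network interdiction (Burch *et al.*, 2003). Lemma 3 extends the Jensen bound on isolated plants used by Li *et al.* (2026). Comparisons between a graph and its lifts appear in Ruozzi (2012) and Csikvári (2017), and lattice properties of sales were exploited by Simchi-Levi and Wei (2012).

## 2. Definitions

### 2.1. Flexibility designs and chains

Let $A$ be a set of $n$ plants of capacity one and $B$ a set of $n$ products. A design is a set $\mathcal D\subseteq A\times B$ of uncapacitated arcs, and $\mathcal N(x)$ is the set of neighbors of vertex $x$. Fix $Q\ge2$, and let $\mathbb D_n$ be the class of all designs with at most $Qn$ arcs.

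A *$Q$-flexibility design* is one in which every vertex has degree $Q$. The *$Q$-long chain* $\mathcal{LC}_Q^z$ of size $z\ge Q$ joins plant $i$ to products $i,\dots,i+Q-1$ modulo $z$. A *$Q$-short chain* is a disjoint union of two or more long chains. A *$Q$-chain* is either of these. We call a vertex *deficient* if its degree is less than $Q$.

For $S\subseteq B$ and $T\subseteq A$, let $e(S,T)$ count the arcs between $S$ and $T$, and put

$$
X_i(S)=|\mathcal N(i)\cap S|,\qquad X(S)=\sum_{i\in A}X_i(S),\qquad M_t(S)=\sum_{i\in A}\min\{X_i(S),t\}.
$$

### 2.2. Demand and disruptions

Given demands $\mathbf d$, write $d(S)=\sum_{j\in S}d_j$. Sales are the value of a maximum flow from plants to products. Let $P_{\alpha,\gamma}(\mathbf d,\mathcal D)$ be the smallest sales obtainable by removing at most $\alpha$ arcs and $\gamma$ plants. Following equation (18) of Mehmanchi *et al.* (2020), define

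$$
E(\mathcal D)=\mathbb E\,P_{\alpha,\gamma}(\mathbf d,\mathcal D).
$$

**Assumption 1.** *Demands are i.i.d. and nonnegative, with finite mean $\mu$. Their distribution has no atoms, and its support is an interval containing $1$ in its interior.*

We fix $\theta,\beta\ge0$ with $\theta+\beta<1$, and set $\alpha=\lfloor\theta Qn\rfloor$ and $\gamma=\lfloor\beta n\rfloor$. A sequence $\mathcal D_n\in\mathbb D_n$ is *asymptotically optimal* if $E(\mathcal D_n)\ge\max_{\mathbb D_n}E-o(n)$.

Let $d$ be a generic demand, and put

$$
p=\Pr(d>1),\qquad u=\max\{p,\theta+\beta\},\qquad s=u-u^Q-\theta .
$$

Checking the two cases of (1) shows that $s\le0$ if and only if $\theta\ge\theta^\star$. Define $\tau\in(0,1]$ by $\Pr(d>\tau)=u$, and let $S_0=\{j:d_j>\tau\}$. Finally, set

$$
v=\max_{0\le x\le1}\{\mathbb E\min\{d,x\}-x(\theta+\beta)\}=\mathbb E[d\,\mathbb 1_{d\le\tau}]+u-\theta-\beta.\tag{2}
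$$

The maximum is attained at $x=\tau$. The second equality holds because $\tau=1$ or $u=\theta+\beta$.

All asymptotic estimates are uniform over designs, and "w.h.p." means with probability tending to one. We use McDiarmid's (1989) inequality: if changing $d_j$ changes $Z$ by at most $c_j$, then $\Pr(|Z-\mathbb EZ|>x)\le2\exp(-2x^2/\sum_jc_j^2)$.

## 3. Bounds on the expected performance

We begin with a fixed-demand version of the cut representation of Mehmanchi *et al.* (2020).

**Lemma 1.** *For every design,*

$$
P_{\alpha,\gamma}(\mathbf d,\mathcal D)=\min_{S\subseteq B,\,T\subseteq A}\{d(B\setminus S)+(e(S,A\setminus T)-\alpha)^++(|T|-\gamma)^+\}.
$$

*Proof.* Giving arcs capacity one does not change sales. The cut indexed by $(S,T)$ then has capacity $d(B\setminus S)$, plus the number of surviving plants in $T$, plus the number of surviving arcs between $S$ and $A\setminus T$. Interchange the minimum over cuts with the minimum over disruptions. □

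In particular, changing $\alpha$ by one, or adding or deleting one arc, changes $E$ by at most one.

### 3.1. Lower bound

For $\lambda,\kappa\in[0,1]$, let $P^{\lambda,\kappa}$ be the undisrupted sales when arcs have capacity $\lambda$ and plants have capacity $\kappa$. By the max-flow min-cut theorem,

$$
\begin{aligned}
P^{\lambda,\kappa}(\mathbf d,\mathcal D)&=\min_{S,T}\{d(B\setminus S)+\lambda e(S,A\setminus T)+\kappa|T|\}\\
&=\min_S\Big\{d(B\setminus S)+\sum_i\min\{\kappa,\lambda X_i(S)\}\Big\}.
\end{aligned}\tag{3}
$$

Write $F_{\lambda,\kappa}(\mathcal D)$ for its expectation. Since $x^+\ge cx$ for $c\in[0,1]$, Lemma 1 gives

$$
E(\mathcal D)\ge F_{\lambda,\kappa}(\mathcal D)-\lambda\alpha-\kappa\gamma.\tag{4}
$$

In a $Q$-flexibility design, sending $\min\{d_j,\tau\}/Q$ along each arc of product $j$ is feasible for $(\lambda,\kappa)=(\tau/Q,\tau)$. Every such design therefore satisfies

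$$
E(\mathcal D)\ge n\,\mathbb E\min\{d,\tau\}-\tau(\alpha/Q+\gamma)\ge nv.\tag{5}
$$

### 3.2. Upper bound

For upper bounds, we disconnect a set of products from all plants except those with the most arcs into it.

**Lemma 2.** *Let $S\subseteq B$ and a real number $k$ be functions of $\mathbf d$, with $|k|=O(n)$. Suppose that the conditions*

$$
k\ge\gamma,\qquad M_t(S)\le kt+\alpha\quad(t=1,2,\dots)\tag{6}
$$

*all hold with probability $1-\pi$. Then $E(\mathcal D)\le\mathbb E[d(B\setminus S)+k]-\gamma+1+O(n\pi)$.*

*Proof.* Assume (6). If $\lceil k\rceil\ge n$, take $T=A$. Otherwise, let $T$ consist of the $\lceil k\rceil$ plants with the largest $X_i(S)$, and let $t$ be the largest value of $X_i(S)$ outside $T$. Then $e(S,A\setminus T)=M_t(S)-\lceil k\rceil t\le\alpha$, which also holds if $t=0$. In both cases, Lemma 1 bounds sales by $d(B\setminus S)+k+1-\gamma$. When (6) fails, sales are at most $n$. □

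The next lemma controls $M_t$ for every choice of degrees.

**Lemma 3.** *There is $c_0>0$, depending only on $u$ and $Q$, with the following property. If $\mathcal D\in\mathbb D_n$ has $w_A$ deficient plants and $1\le t\le Q$, then*

$$
\mathbb EM_t(S_0)\le n[t(u-\theta)+Q\theta+(Q-t)s]-c_0[(Q-1-t)^+n+w_A].
$$

*Proof.* A plant of degree $q$ contributes $\phi(q)=\mathbb E\min\{\mathrm{Bin}(q,u),t\}$. The increments

$$
\phi(q+1)-\phi(q)=u\Pr(\mathrm{Bin}(q,u)<t)
$$

are nonnegative and nonincreasing. Let $a$ be the increment at $q=Q$. The increment at $q=Q-1$ exceeds $a$ by $u^2\Pr(\mathrm{Bin}(Q-1,u)=t-1)>0$. Hence, for small $c_0>0$,

$$
\phi(q)\le\phi(Q)+a(q-Q)-c_0\mathbb 1_{q<Q}.
$$

The plant degrees sum to at most $Qn$, so $\mathbb EM_t(S_0)\le n\phi(Q)-c_0w_A$.

Next, $\phi(Q)=Qu-\mathbb E(\mathrm{Bin}(Q,u)-t)^+$. Keeping only the outcomes $Q$ and $Q-1$, and decreasing $c_0$ if necessary, gives

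$$
\phi(Q)\le Qu-(Q-t)u^Q-c_0(Q-1-t)^+.
$$

Finally, $Qu-(Q-t)u^Q=t(u-\theta)+Q\theta+(Q-t)s$. □

To *trim* a design in $\mathbb D_n$, delete all arcs at products of degree greater than $\sqrt n$. There are at most $Q\sqrt n$ such products, so by Lemma 1 trimming lowers $E$ by at most $\mu Q\sqrt n$. In a trimmed design, the squared product degrees sum to at most $Qn^{3/2}$.

Put $k_0=n(u-\theta)+n^{4/5}$. Lemma 3, the bound $\mathbb EX(S_0)\le Qun$ and McDiarmid's inequality show that in a trimmed design, w.h.p.,

$$
\begin{aligned}
X(S_0)&\le Qk_0+\alpha,\\
M_t(S_0)&\le k_0t+\alpha+(Q-t)sn-c_0[(Q-1-t)^+n+w_A]\qquad(1\le t\le Q).
\end{aligned}\tag{7}
$$

Also, $k_0\ge\gamma$, and (2) gives

$$
\mathbb E\,d(B\setminus S_0)+k_0-\gamma=nv+o(n).\tag{8}
$$

Since $M_t\le X$, the inequalities $k\ge0$ and $X(S)\le Qk+\alpha$ imply the conditions in (6) for all $t\ge Q$.

## 4. Optimal designs above the threshold

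The number $p-p^Q$ has a simple meaning. In a $Q$-flexibility design, an expected fraction $p$ of the arcs lead to products with demand above one. A fraction $p^Q$ belong to plants that serve only such products. The remaining $p-p^Q$ are the arcs that can bring spare capacity to those products, and their expected number is the same for every such design. Once they can all be removed, the arrangement of a regular design no longer matters. We now show that irregular designs do no better.

**Theorem 1.** *Let $Q\ge2$ and $\theta\ge\theta^\star$.*

*(i) We have $\max_{\mathbb D_n}E=nv+o(n)$, and every sequence of $Q$-flexibility designs is asymptotically optimal.*

*(ii) If $\theta^\star<\theta<p-\beta$, every $Q$-flexibility design $\mathcal D$ satisfies $E(\mathcal D)\ge\max_{\mathbb D_n}E-1-o(1)$.*

*Proof.* (i) Trim an arbitrary design in $\mathbb D_n$. Since $s\le0$, (7) shows that $(S_0,k_0)$ satisfies (6) w.h.p. Lemma 2 and (8) bound its performance by $nv+o(n)$. Now apply (5).

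(ii) Here $u=p$, $\tau=1$ and $s<0$. Take any $\mathcal D'\in\mathbb D_n$, without trimming, and a large constant $\Delta\ge Q\mu/p$. Let $b\le Qn/\Delta$ be the number of products of degree greater than $\Delta$. Obtain $S$ by removing these products from $S_0$, and set

$$
k=np-\frac{\alpha}{Q}-\mu b+\frac{X(S)-\mathbb EX(S)}{Q}.
$$

Since $\mathbb EX(S)\le p(Qn-\Delta b)\le Q(np-\mu b)$, we always have $X(S)\le Qk+\alpha$.

Moreover, $M_t(S)\le M_t(S_0)$ and $\mathbb Ek\ge n(p-\theta-\mu Q/\Delta)$. Recall that $s<0$ and $\beta<p-\theta$. For large $\Delta$, Lemma 3 therefore shows that the conditions $k\ge\gamma$ and $M_t(S)\le kt+\alpha$ for $t<Q$ hold in expectation with slack of order $n$. One demand changes $k$ and $M_t(S)$ by at most $\Delta$, so (6) fails with probability $e^{-\Omega(n)}$.

As $\mathbb E\,d(B\setminus S)\le n\mathbb E[d\,\mathbb 1_{d\le1}]+\mu b$, Lemma 2 yields

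$$
E(\mathcal D')\le n\,\mathbb E\min\{d,1\}-\alpha/Q-\gamma+1+o(1).
$$

Compare this with the first inequality in (5). □

For $\theta<p-\beta$, approximate regularity is also necessary.

**Theorem 2.** *Let $Q\ge2$ and $\theta^\star\le\theta<p-\beta$. A sequence $\mathcal D_n\in\mathbb D_n$ is asymptotically optimal if and only if it has $o(n)$ deficient vertices. More precisely, for each $\eta>0$ there is $c>0$ such that, for large $n$, every $\mathcal D\in\mathbb D_n$ with at least $\eta n$ deficient vertices has $E(\mathcal D)\le(v-c)n$.*

*Proof.* Suppose that there are $w$ deficient vertices. Then $|\mathcal D|\ge Qn-Qw$, and on each side the total excess of degrees over $Q$ is at most $Qw$. Hence only $O(w)$ arcs meet a vertex whose degree is not $Q$. Using the flow behind (5) on the other arcs gives $E(\mathcal D)\ge nv-O(w)$. This proves sufficiency.

Now let $w\ge\eta n$. Trimming preserves deficiency, so we may assume that the design is trimmed. Note that $u=p$ and $\tau=1$.

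*Case 1: $w_A\ge\eta n/(2Q)$.* Take $S=S_0$ and $k=k_0-c'n$, with $c'>0$ so small that

$$
k\ge\gamma,\qquad Qc'n\le c_0w_A,\qquad Qk_0\le(Q+1)k.
$$

By (7), the second inequality gives (6) for $t\le Q$ and the third gives it for $t>Q$, w.h.p. Thus $E(\mathcal D)\le(v-c')n+o(n)$.

*Case 2: $w_A<\eta n/(2Q)$.* The deficient plants and their neighbors number fewer than $\eta n/2$. So at least $\eta n/2$ deficient products have no deficient neighbor. Fix a small $h\in(0,1/Q)$. Let $R$ consist of those among these products that have $1-h<d_j\le1$ and are either isolated or adjacent to a plant with $X_i(S_0)\ge Q-1$. Then

$$
\mathbb E|R|\ge\tfrac12\eta n\,p^{Q-1}\Pr(1-h<d\le1).
$$

Take $S=S_0\cup R$ and $k=k_0+(1-1/Q)|R|$. Each product of $R$ adds at most $Q-1$ to $X$, and at most $Q-2\le(Q-1)(1-1/Q)$ to $M_{Q-1}$. Hence (7) implies (6) for $t\ge Q-1$. For $t\le Q-2$, (7) has slack $c_0n$, which exceeds $Q|R|$ w.h.p. if $h$ is small. Lemma 2 gives

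$$
E(\mathcal D)\le nv-(1/Q-h)\,\mathbb E|R|+o(n).\qquad\square
$$

## 5. Chaining below the threshold

We first show that (4) is asymptotically exact for chains. We then rewire a chain so that the right-hand side of (4) increases. We omit the subscripts of $F_{\lambda,\kappa}$ when they are fixed.

### 5.1. Long and short chains

A *2-lift* of a design replaces each vertex $x$ by twins $x',x''$. It replaces each arc $(i,j)$ by either the parallel pair $(i',j'),(i'',j'')$ or the crossed pair $(i',j''),(i'',j')$. For example, $\mathcal{LC}_Q^{2z}$ is a 2-lift of $\mathcal{LC}_Q^z$.

**Lemma 4.** *If $\mathcal H$ is a 2-lift of $\mathcal G$, then $F(\mathcal H)\ge2F(\mathcal G)$.*

*Proof.* The last objective in (3) is jointly submodular in $(\mathbf d,S)$. Partial minimization preserves submodularity (Topkis, 1978), so $P^{\lambda,\kappa}$ is submodular in $\mathbf d$.

First give each pair of twins in $\mathcal H$ one common demand. Flows of $\mathcal G$ lift to $\mathcal H$, so expected sales are at least $2F(\mathcal G)$. Now make the demands of twins independent, one pair at a time. At the step for product $j$, let $P(x,y)$ denote $P^{\lambda,\kappa}$ on $\mathcal H$ when $j',j''$ have demands $x,y$. This step raises expected sales by $\frac12\mathbb E\Gamma_j$, where $x,y$ are independent demands and

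$$
\Gamma_j=P(x,y)+P(y,x)-P(x,x)-P(y,y).\tag{9}
$$

Submodularity gives $\Gamma_j\ge0$. □

Changing $O(1)$ arcs merges two long chains into one, so $F(\mathcal{LC}_Q^z)$ is additive in $z$ up to a bounded error. Consequently,

$$
F_{\lambda,\kappa}(\mathcal{LC}_Q^z)=z\Lambda(\lambda,\kappa)+O(1)
$$

uniformly on $[0,1]^2$, for a continuous function $\Lambda$. Repeated doubling and Lemma 4 give $F(\mathcal{LC}_Q^z)\le z\Lambda$. Define

$$
\Phi=\max_{\lambda,\kappa\in[0,1]}\{\Lambda(\lambda,\kappa)-\lambda Q\theta-\kappa\beta\}.\tag{10}
$$

**Proposition 1.** *Every $Q$-chain $\mathcal C$ of size $n$ satisfies*

$$
E(\mathcal C)=\max_{\lambda,\kappa\in[0,1]}\{F_{\lambda,\kappa}(\mathcal C)-\lambda\alpha-\kappa\gamma\}+O(n^{2/3}).
$$

*In particular, $E(\mathcal C)\le n\Phi+O(n^{2/3})$ and $E(\mathcal{LC}_Q^n)=n\Phi+O(n^{2/3})$.*

*Proof.* By (4), only the upper bound is needed. Delete $O(n^{2/3})$ arcs so that every component has $O(n^{1/3})$ vertices. This changes $E$ and $F$ by $O(n^{2/3})$.

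Consider rules that choose $(S,T)$ separately in each component, using only its demands and independent randomization. The vectors

$$
(y_1,y_2,y_3)=\mathbb E\big(d(B\setminus S),\ e(S,A\setminus T),\ |T|\big)
$$

of these rules form a bounded convex set. By independence, $e(S,A\setminus T)$ and $|T|$ have variance $O(n^{4/3})$. Lemma 1 therefore gives

$$
E(\mathcal C)\le\inf_{\mathbf y}\max_{\lambda,\kappa\in[0,1]}\{y_1+\lambda(y_2-\alpha)+\kappa(y_3-\gamma)\}+O(n^{2/3}).
$$

The minimax theorem allows us to interchange the infimum and the maximum. The minimum in (3) separates over components, so $\inf_{\mathbf y}(y_1+\lambda y_2+\kappa y_3)=F_{\lambda,\kappa}$. □

Thus no short chain beats the long chain by more than $O(n^{2/3})$. Some error term is unavoidable, as the next example shows.

**Example 1.** Let $Q=2$, $\alpha=1$ and $\gamma=0$, and let each demand be $0$ or $2$ with equal probability. Sales equal the number of plants with a surviving arc to a product of demand $2$. One disruption lowers this number by one unless demand is constant on every component. A 2-flexibility design with $c$ components therefore has $E=3n/4-1+2^{c-n}$. The long chain is the unique *worst* such design. For fixed $n$, this remains true for nearby distributions that satisfy Assumption 1. □

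### 5.2. Exactness of the threshold

We first locate the maximizers in (10).

**Lemma 5.** *If $\theta<\theta^\star$, every maximizer in (10) has $Q\lambda>\kappa$, with $\kappa$ in the interior of the support of $d$.*

*Proof.* Splitting each demand equally among its arcs, and scaling down at overloaded plants, gives

$$
\Lambda(\lambda,\kappa)\ge\mathbb E\min\Big\{\kappa,\ \frac1Q\sum_{j=1}^Q\min\{d_j,Q\lambda\}\Big\}.
$$

Put $\kappa=\tau$ and $Q\lambda=\tau+\varepsilon$. At $\varepsilon=0$, the right-hand side equals $\mathbb E\min\{d,\tau\}$ and has right derivative $u-u^Q>\theta$. Hence $\Phi>v$.

On the other hand, suppose that $Q\lambda\le\kappa$, or that $\kappa$ is at most the lower endpoint of the support. With $x=\min\{Q\lambda,\kappa\}$, either assumption gives $\Lambda\le\mathbb E\min\{d,x\}$. By (2), the objective in (10) is then at most $v$. Finally, $\kappa\le1$ lies below the upper endpoint of the support. □

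At these capacities, lifting brings a strict gain.

**Lemma 6.** *Let $Q\lambda>\kappa$, with $\kappa$ in the interior of the support of $d$.*

*(i) For every $z\ge Q$, we have $F(\mathcal{LC}_Q^{2z})>2F(\mathcal{LC}_Q^z)$.*

*(ii) If $Q\ge3$, there is $c>0$ such that, for all large $z$, some 2-lift $\mathcal H$ of $\mathcal{LC}_Q^z$ has $F(\mathcal H)\ge2F(\mathcal{LC}_Q^z)+cz$.*

*Proof.* Define $\chi(x)=\min\{\kappa,\lambda(Q-x)\}-\kappa(Q-x)/Q$. This function is concave, vanishes at $0$ and $Q$, and takes values in $(0,1]$ in between. Put $K=B\setminus S$ in (3). For a $Q$-flexibility design, we obtain $P^{\lambda,\kappa}=\kappa|B|+\min_K\Psi(K)$, where

$$
\Psi(K)=\sum_{j\in K}(d_j-\kappa)+\sum_i\chi(X_i(K)).
$$

The function $\Psi$ is submodular, and $\Psi(\emptyset)=0$.

We use the following criterion. Let $W$ be a set of products of the base design, and let $j\in W$. Give both twins of each product of $W$ a common reference demand in the interior of the support. Suppose that there is $h>0$ such that adding any $h',h''\in[-h,h]$ to the demands of $j',j''$ gives

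$$
\min_K\Psi(K)=\psi+\min\{0,h'+h''\}.\tag{11}
$$

Here (11) must hold for all demands outside the lift of $W$, with $\psi$ independent of $h',h''$.

Then $\Gamma_j=2h$ when $x$ and $y$ in (9) are the reference demand plus and minus $h$. We may shrink $h$ to keep these values inside the support. Sales are 1-Lipschitz in each demand, so $\Gamma_j\ge h$ whenever the $2|W|$ demands are within $h/(8|W|)$ of the specified values. This event has positive probability, whichever twins still share a demand. Thus $\mathbb E\Gamma_j$ is at least a positive constant determined by $h$, the reference demands and the demand distribution.

(i) Let $W$ contain all products, with reference demand $\kappa$. As $\mathcal{LC}_Q^{2z}$ is connected, $\Psi$ vanishes on the empty set and on the set of all products, and is positive otherwise. So (11) holds for small $h$.

(ii) Let $\omega=2\sum_{x=1}^{Q-1}\chi(x)$ and $\chi_0=\min_{1\le x\le Q-1}\chi(x)$. Choose an integer $L>Q$ so large that $\eta=\omega/L<\chi_0$ and $\kappa\pm\eta$ lie in the interior of the support. Choose an integer $r$ with $r\eta>4Q$.

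A *window* $W$ consists of a set $I$ of $L$ consecutive products and a flank of $rQ$ products on each side. The reference demand is $\kappa-\eta$ on $I$ and $\kappa+\eta$ on the flanks. Since $Q\ge3$ and $L>Q$, there is a 4-cycle whose two plants have all their neighbors in $I$.

Take $\lfloor z/|W|\rfloor$ disjoint windows. In the same position in each, cross one arc of such a 4-cycle, so that it lifts to an 8-cycle. Keep all other arcs parallel. This defines $\mathcal H$. It suffices to verify (11) for one $j\in I$ in each window. We denote lifted sets by tildes.

*Step 1: in the base chain, $\Psi(K)\ge0$ for $K\subseteq W$, with equality exactly for $\emptyset$ and $I$.*

Let $K\ne\emptyset$. By regularity, $K$ has at least $|K|$ neighbors. If no plant has $X_i(K)=Q$, then $\Psi(K)\ge(\chi_0-\eta)|K|>0$. Otherwise, $X_i(K)$ goes from $0$ to $Q$ and back as $i$ moves around the chain, in steps of at most one. Hence

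$$
\Psi(K)\ge\omega-\eta|K\cap I|+\eta|K\setminus I|\ge0,
$$

and equality requires $K=I$. Direct evaluation gives $\Psi(I)=0$.

*Step 2: in $\mathcal H$, $\Psi(K)\ge0$ for $K\subseteq\tilde W$, with equality exactly for $\emptyset$ and $\tilde I$.*

Let $\bar K$ be obtained from $K$ by exchanging twins. By symmetry and submodularity,

$$
2\Psi(K)=\Psi(K)+\Psi(\bar K)\ge\Psi(K\cup\bar K)+\Psi(K\cap\bar K).
$$

Both sets on the right are lifts, so their values are twice those in Step 1. This proves nonnegativity. It also shows that any further zero $K$ consists of exactly one twin of each product of $I$.

For such a zero, the displayed inequality must be tight at every plant. At a plant of the 8-cycle, the right-hand side contributes $\chi(Q)+\chi(0)=0$, so all or none of its neighbors lie in $K$. The four products of the 8-cycle are then all in $K$ or all outside it. They form two pairs of twins, a contradiction.

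It follows that, after a sufficiently small perturbation by $h',h''$, the minimum of $\Psi$ over subsets of $\tilde W$ is $\min\{0,h'+h''\}$. It is attained at $\emptyset$ or $\tilde I$. The admissible $h$ is the same for all windows and all large $z$.

*Step 3: equation (11) holds with $\psi=\min\{\Psi(K):K\cap\tilde I=\emptyset\}$.*

The inequality "$\le$" follows because $\Psi$ is subadditive on disjoint sets. For the converse, let $K$ be a global minimizer, and divide each flank into $r$ blocks of $Q$ consecutive products.

Suppose that $K$ meets the lift of every block of one flank. Removing that lifted flank from $K$ lowers the first sum in $\Psi$ by at least $r\eta$. The second sum can increase only at the plants straddling the ends of the lifted flank, and hence by at most $4Q$. This contradicts minimality.

So each flank has a block whose lift avoids $K$. These two blocks split $K$ into a part inside $\tilde W$ and a part disjoint from $\tilde I$, with no common neighboring plant. The function $\Psi$ is additive over the two parts, which proves "$\ge$". □

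We can now prove the converse of Theorem 1.

**Theorem 3.** *Let $\theta<\theta^\star$.*

*(i) For $Q\ge2$ and fixed $z_0$, there is $c>0$ such that, for large $n$, every $Q$-short chain $\mathcal C$ with component sizes at most $z_0$ has $E(\mathcal C)\le E(\mathcal{LC}_Q^n)-cn$.*

*(ii) For $Q\ge3$, there is $c>0$ such that, for large $n$, some $Q$-flexibility design $\mathcal D$ has $E(\mathcal D)\ge E(\mathcal C)+cn$ for every $Q$-chain $\mathcal C$.*

*Proof.* (i) The function $\Lambda_0=\max_{Q\le z\le z_0}F(\mathcal{LC}_Q^z)/z$ is continuous and at most $\Lambda$. By Lemmas 5 and 6(i), it is strictly smaller than $\Lambda$ at every maximizer in (10). By compactness, replacing $\Lambda$ with $\Lambda_0$ strictly lowers that maximum. Since $F(\mathcal C)\le n\Lambda_0$, Proposition 1 gives the claim.

(ii) Fix a maximizer in (10). Apply Lemma 6(ii) with $z=\lfloor(n-Q)/2\rfloor$, and add a chain of size $Q$ or $Q+1$ to obtain a design $\mathcal D$ of size $n$. By (4), $E(\mathcal D)\ge n\Phi+c'n-O(1)$ for some $c'>0$. Now apply Proposition 1. □

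Theorems 1 and 3 together answer our question.

**Corollary 1.** *For $Q\ge3$, a sequence of $Q$-chains is asymptotically optimal among all designs with at most $Qn$ arcs if and only if $\theta\ge\theta^\star$.*

## 6. Optimal designs near the threshold

Just below the threshold, the performance of a $Q$-flexibility design is governed by the *overlap index*

$$
V(\mathcal D)=1-2Qp^{Q-1}+\frac1n\sum_{j\in B}\ \sum_{i,i'\in\mathcal N(j)}p^{|\mathcal N(i)\cup\mathcal N(i')|-1}.
$$

The inner sum is over ordered pairs and includes $i=i'$. Two distinct plants adjacent to $j$ have at most $2Q-1$ neighbors in total. Hence

$$
V(\mathcal D)\ge V^\star:=1-Qp^{Q-1}+Q(Q-1)p^{2Q-2}=\mathbb E\big(1-\mathrm{Bin}(Q,p^{Q-1})\big)^2>0.
$$

Equality holds exactly when no two plants share two products. For $n>2^Q$, one such design joins plant $i$ to products $i+2^r-1$ modulo $n$, for $0\le r<Q$.

**Theorem 4.** *Let $Q\ge2$ and $\beta<p^Q$, and suppose that the demand distribution function has derivative $f>0$ at $1$. For every $\delta>0$ there is $s_0>0$ such that the following holds. If $\theta=\theta^\star-s$ with $0<s<s_0$, then for all sufficiently large $n$:*

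*(i) every $Q$-flexibility design satisfies*

$$
\Big|\frac{E(\mathcal D)}n-v-\frac{s^2}{2fV(\mathcal D)}\Big|\le\delta s^2;
$$

*(ii) the optimum over all designs with at most $Qn$ arcs satisfies*

$$
\Big|\frac{\max_{\mathbb D_n}E}n-v-\frac{s^2}{2fV^\star}\Big|\le\delta s^2.
$$

*Proof.* Here $u=p$ and $\tau=1$, and $s$ agrees with its definition in Section 2.2. Consider a trimmed design in $\mathbb D_n$. Let $J$ be the set of products for which every vertex within distance two has degree $Q$.

For $j\in J$, let $Y_j$ count the plants adjacent to $j$ whose other $Q-1$ neighbors lie in $S_0$. Put $U_j=1-Y_j$ and $V_J=n^{-1}\sum_{j\in J}\mathbb EU_j^2$. Expanding the square gives $\mathbb EU_j^2\ge V^\star$. It also gives $V_J=V(\mathcal D)$ for a $Q$-flexibility design.

For small $\varepsilon>0$, let $Z=\{j\in J:|d_j-1|\le Q\varepsilon\}$. Let $N$ count the pairs in $Z$ with a common plant, so that $\mathbb EN=O(\varepsilon^2n)$. Define

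$$
G(S)=M_{Q-1}(S)-(Q-1)|S|,\qquad\sigma_j=\mathbb 1_{j\in S}-\mathbb 1_{j\in S_0}.
$$

Starting from $S_0$, changing the membership of one $j\in J$ changes $G$ by $\sigma_jU_j$. Several changes interact only at common plants. So, if $S$ differs from $S_0$ only in $Z$,

$$
G(S)-G(S_0)=\sum_{j\in J}\sigma_jU_j+O(N).\tag{12}
$$

Let $S_\varepsilon$ contain $j\in J$ exactly when $d_j>1+\varepsilon U_j$, and agree with $S_0$ outside $J$. It differs from $S_0$ only in $Z$. Since $U_j$ is independent of $d_j$, conditioning on $U_j$ gives, for $S=S_\varepsilon$,

$$
\begin{aligned}
\mathbb E\sum_{j\in J}\sigma_jU_j&=-n\,[f\varepsilon V_J+o(\varepsilon)],\\
\mathbb E\sum_{j\in J}\sigma_j(1-d_j)&=n\,[\tfrac12f\varepsilon^2V_J+o(\varepsilon^2)].
\end{aligned}\tag{13}
$$

*Lower bound.* Let $\mathcal D$ be a $Q$-flexibility design. Take $\kappa=1$ and $\lambda=(1+\varepsilon)/Q$, with $\varepsilon\le1/(Q-1)$. The last objective in (3) becomes $d(B\setminus S)+|S|+\varepsilon G(S)$. One change of membership alters $G$ by at most $Q$, so every minimizer agrees with $S_0$ outside $Z$. By (12), the objective on such sets is

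$$
\sum_j\min\{d_j,1\}+\varepsilon G(S_0)+\sum_j\sigma_j(1-d_j+\varepsilon U_j)+O(\varepsilon N).
$$

The last sum is minimized by $S_\varepsilon$, and $\mathbb EG(S_0)=n(p-p^Q)$. By (4) and (13),

$$
E(\mathcal D)/n\ge v+\varepsilon s-\tfrac12f\varepsilon^2V(\mathcal D)-o(\varepsilon^2).
$$

Choosing $\varepsilon=s/(fV(\mathcal D))$ proves the lower bound in (i). Applying it to a design with $V(\mathcal D)=V^\star$ proves the lower bound in (ii).

*Upper bound.* Suppose that $V_J\ge V^\star/2$, and fix a small $\zeta>0$. Take

$$
\varepsilon=\frac{(1+\zeta)s}{fV_J},\qquad S=S_\varepsilon,\qquad k=k_0+|S|-|S_0|.
$$

Each demand changes $|Z|$, $N$ and $\sum_j\sigma_jU_j$ by $O(1)$, so these quantities are within $o(n)$ of their means w.h.p. We check (6) using (7).

The conditions for $t\ge Q$ hold because $X(S)-X(S_0)=Q(|S|-|S_0|)$. The conditions for $t\le Q-2$, and the condition $k\ge\gamma$, have slack of order $n$ at $(S_0,k_0)$, uniformly for small $s$. They survive because $|Z|=O(sn)$ w.h.p. For $t=Q-1$, (7), (12) and (13) give, w.h.p.,

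$$
M_{Q-1}(S)-(Q-1)k-\alpha\le sn+G(S)-G(S_0)\le(-\zeta s+o(s))n+o(n).
$$

This is negative for small $s$ and large $n$. Lemma 2, (8) and (13) now yield

$$
\frac{E(\mathcal D)}n\le v+\frac{(1+\zeta)^2s^2}{2fV_J}+o(s^2)+o(1),\tag{14}
$$

where the last term vanishes as $n\to\infty$ for fixed $s$. Taking $\zeta$ small completes (i).

For (ii), fix a small $\eta>0$. Suppose first that the trimmed design has fewer than $\eta n$ deficient vertices. The count at the start of the proof of Theorem 2 gives $|J|\ge(1-O(\eta))n$. Thus $V_J\ge(1-O(\eta))V^\star$, and (14) applies.

Otherwise, Theorem 2 shows that at rate $\theta^\star$ the design falls short of $nv$ by at least $cn$, with $c$ independent of $s$. Lowering the rate by $s$ increases $v$ and raises $E$ by at most $Qsn+1$. Hence $E(\mathcal D)\le nv$ for small $s$ and large $n$. Taking $\eta$ and $\zeta$ small proves (ii). □

**Example 2.** Let $\beta=0$ and let capacity equal median demand, so that $p=1/2$. Table 1 lists the threshold and the overlap indices. A smaller index is better.

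**Table 1.** Thresholds and overlap indices for $p=1/2$.

| $Q$ | $\theta^\star$ | $V$, components of size $Q$ | $V$, long chain | $V^\star$ |
|---|---|---|---|---|
| 2 | 1/4 | 1 | 1/2 | 1/2 |
| 3 | 3/8 | 7/4 | 7/8 | 5/8 |
| 4 | 7/16 | 2 | 33/32 | 11/16 |

The 2-long chain attains the best second-order gain over $nv$. The 3-long chain attains $5/7$ of it. The rest is recovered by moving one arc per plant, so that plant $i$ serves products $i,i+1,i+3$. □

## 7. Conclusion

We studied large balanced systems with i.i.d. continuous demands and disruptions chosen after demand is realized. For $Q\ge3$, chains are asymptotically optimal among all designs with at most $Qn$ arcs exactly when the arc disruption rate reaches $\theta^\star$. This threshold depends on the demand distribution only through $p$. Without plant disruptions it is less than $p$, so it is small when plants rarely run short.

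Above the threshold, it is enough to spread arcs evenly. Just below it, under the assumptions of Theorem 4, one should also avoid giving two plants two products in common. We have not determined the optimal design far below the threshold, or the full range of rates for which the 2-long chain is asymptotically optimal. Unbalanced systems and correlated demands also remain open.
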